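\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\bD}{{\boldsymbol D}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\bepsilon}{{\boldsymbol\epsilon}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}
\newcommand{\bmu}{{\boldsymbol\mu}}
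\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\bsigma}{{\boldsymbol\sigma}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\title{A Short Proof of Consistency for Deep Generative Estimation of Spatially Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GeoVAE method of Jeon, Scheffler and Guhaniyogi estimates spatially varying regression coefficients by averaging basis coefficients drawn from a trained variational auto-encoder. Their main theorem asserts that the estimated surfaces are consistent. This article gives a short proof based on Jensen's inequality and one orthogonal projection. The proof needs no analysis of neural networks, no bound on their weights and no lower bound on the number of Monte Carlo draws, and it yields a convergence rate. The original statement needs a correction: its hypotheses cannot all hold as printed, and once they are relaxed so that they can, the conclusion fails for some bases. For bases of growing dimension, we prove the statement in exactly the models where it is true. These include every model in which the coefficients share one basis. Predictive consistency holds with no additional condition on the bases.
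\end{abstract}

\section{Introduction}\label{sec:intro}

A varying coefficient model lets the effect of each predictor change with location. At locations $\bu_1,\ldots,\bu_N$ in a domain $\mathcal D\subset\mathbb R^d$, it relates responses $y_i$ to covariates $\bx_i=(x_{i0},\ldots,x_{iJ})$, with $x_{i0}=1$, by
\begin{equation}\label{eq:model}
y_i=\sum_{j=0}^J x_{ij}\,\beta_j^*(\bu_i)+\epsilon_i .
\end{equation}
Gaussian process inference for the surfaces $\beta_j^*$ is expensive when $N$ is large. \citet{jeon2026}, henceforth JSG, proposed the Geostatistical Variational Auto-Encoder (GeoVAE) as an alternative. Their Theorem~3.1 asserts that its estimates satisfy
\begin{equation}\label{eq:goal}
\|\widehat\beta_j-\beta_j^*\|_\nu^2:=\int(\widehat\beta_j-\beta_j^*)^2\,d\nu\stackrel{P}{\longrightarrow}0,
\end{equation}
where $\nu$ is the distribution of the locations. The theorem takes $K_j=O(N^{d/(2s_j+d)})$ basis functions for a surface of smoothness $s_j$, and $M\ge N^{2d/(2s_j+d)}$ Monte Carlo draws. Their Theorem~3.2 deduces consistency of prediction.

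\subsection{Existing Approaches}

The only earlier argument for \eqref{eq:goal} that we know is that of JSG. It splits the error into Monte Carlo, estimation and approximation parts. The Monte Carlo part is treated through a growth lemma for ReLU networks, moment bounds for the latent variables and variance bounds for the decoders. The estimation part is treated by comparing the trained objective with its value at a reference configuration, applying Jensen's inequality, and absorbing two cross terms. We keep their comparison with a reference configuration and their use of convexity.

Rates for exact least squares on a growing basis are classical. See \citet{newey1997} and \citet[Theorem~4.1]{belloni2015}, and \citet{huang2004} for varying coefficient models. Our projection step is the textbook one from that theory; compare \citet[Theorem~11.1]{gyorfi2002} and \citet[Theorem~3.3]{rigollet2023}. In variational Bayes, \citet{alquier2020} bound the risk of a draw by comparison with a distribution concentrated near the truth, and \citet{nguyen2026} give a short consistency proof that allows inexact optimization. Both work with a Kullback--Leibler (KL) divergence on the parameter space, whereas GeoVAE penalizes only its latent variables. None of these results is invoked below.

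\subsection{Our Contribution}

\textbf{(A) A shorter proof.} We apply convexity to the Monte Carlo average itself, where JSG apply it to the mean of the decoder output. The average fits the data at least as well, in expectation, as a single draw, and the fit of a single draw is what training controls. The estimator is therefore an approximate least squares solution, and one projection bounds its error. No Monte Carlo term arises, so the network lemma, the moment and variance bounds, the bound on the weights and the condition on $M$ are all unnecessary.

\textbf{(B) A rate, for the full architecture.} The argument gives a convergence rate for every $M\ge1$. It also covers the shared encoder, which JSG leave out of their proof.

\textbf{(C) The exact range of validity.} Two qualifications of the printed statement are unavoidable. The dimensions $K_j$ must tend to infinity, and an unbounded Gram matrix of the basis must be offset by accurate training. The proof in JSG uses both tacitly, the second in a stronger form than ours. We show that our form is necessary, and that it is automatic when the coefficients share one basis.

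Section~\ref{sec:method} recalls the estimator, and Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:sharp} gives the converse and a counterexample, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix, where the proof of the main theorem can be read on its own.

\section{Methodology}\label{sec:method}

\subsection{Basis Representation}

The $j$th surface is modeled as $\bB_j(\bu)^\top\balpha_j$, where $\bB_j=(B_{j1},\ldots,B_{jK_j})^\top$ is a prescribed basis that may depend on $N$. Stack the $\balpha_j$ into $\balpha\in\mathbb R^K$, with $K=\sum_jK_j$. The design matrix $\bD\in\mathbb R^{N\times K}$ has rows
\[
\bD_i=\bigl[x_{i0}\bB_0(\bu_i)^\top,\ldots,x_{iJ}\bB_J(\bu_i)^\top\bigr].
\]

\subsection{Variational Objective and Estimator}

Given $\by=(y_1,\ldots,y_N)^\top$, Gaussian encoders produce latent vectors $\bgamma_0,\ldots,\bgamma_J$, which may have a shared component. The $j$th decoder then draws
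\[
\balpha_j\sim\mathcal N\bigl(\bmu_j(\bgamma_j),\operatorname{diag}\{\bsigma_j^2(\bgamma_j)\}\bigr).
\]
All means and log-variances are neural networks with affine output layers. Let $\bpsi$ collect their parameters, and let $E_{\bpsi}$ denote expectation over this sampling scheme with the data held fixed. The training objective is
\begin{equation}\label{eq:objective}
\mathcal L(\bpsi)=\frac1{2\tau^2}E_{\bpsi}\|\by-\bD\balpha\|^2+\pen(\bpsi).
\end{equation}
Here $\tau^2$ is the known error variance, and $\pen(\bpsi)\ge0$ is a weighted sum of the (expected) KL divergences of the encoders from standard Gaussian laws. With trained parameters $\widehat\bpsi$, one generates $\balpha^{(1)},\ldots,\balpha^{(M)}$ and sets
\[
\bar\balpha=\frac1M\sum_{m=1}^M\balpha^{(m)},\qquad
\widehat\beta_j(\bu)=\bB_j(\bu)^\top\bar\balpha_j .
\]

\section{Theoretical Study}\label{sec:theory}

\subsection{Notations}

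Limits are taken as $N\to\infty$ with $J$ and $\tau^2$ fixed, and $\|\cdot\|$ is the Euclidean norm. The largest eigenvalue of the Gram matrix of the $j$th basis is
\[
\kappa_j=\kappa_{j,N}=\max_{\|\ba\|=1}\|\bB_j^\top\ba\|_\nu^2 .
\]
With $s_l$, $\delta_N$ and $\eta_N$ as in the assumptions below, put
\[
r_N=\frac KN+\sum_{l=0}^JK_l^{-2s_l/d}+\delta_N^2+\eta_N .
\]

\subsection{Assumptions}

We keep the numbering of JSG. Each assumption below is implied by its counterpart in their setting. Their Assumption~5, a uniform bound on the network parameters, is not needed.

\medskip\noindent\textbf{Assumption 1 (Sampling).}
The pairs $(\bu_i,\bx_i)$ are i.i.d.\ with $\bu_i\sim\nu$. This includes the case $x_{ij}=x_j(\bu_i)$. The errors are independent of these pairs and are i.i.d.\ with mean zero and variance $\tau^2$.

\medskip\noindent\textbf{Assumption 2 (Approximation).}
There are constants $C_j$ and $s_j>d/2$, and nonrandom vectors $\balpha_j^0\in\mathbb R^{K_j}$, such that
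$\sup_{\bu}|\beta_j^*(\bu)-\bB_j(\bu)^\top\balpha_j^0|\le C_jK_j^{-s_j/d}$.

\medskip\noindent\textbf{Assumption 3 (Size of the basis).}
For a constant $C_B$, $\sup_{\bu}\|\bB_j(\bu)\|^2\le C_B^2K_j$.

\medskip\noindent\textbf{Assumption 4 (Design).}
For constants $0<\lambda_1\le\lambda_2$, the event $A_N$ that all eigenvalues of $N^{-1}\bD^\top\bD$ lie in $[\lambda_1,\lambda_2]$ has probability tending to one.

\medskip\noindent\textbf{Assumption 6 (Reference configuration).}
There are parameters $\bpsi^0$, a constant $\Lambda$ and nonnegative sequences $\delta_N,\eta_N\to0$ such that:

\smallskip\noindent\emph{(A6.1)} under $\bpsi^0$, almost surely $\bmu_j(\bgamma_j)=\balpha_j^0$ and $\|\bsigma_j(\bgamma_j)\|\le\delta_N$ for all $j$;

\smallskip\noindent\emph{(A6.2)} $\pen(\bpsi^0)\le\Lambda$;

\smallskip\noindent\emph{(A6.3)} $\mathcal L(\widehat\bpsi)\le\mathcal L(\bpsi^0)+N\eta_N$.

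\medskip\noindent\textbf{Assumption 7 (Covariates).}
For a constant $C_x$, $|x_{ij}|\le C_x$ for all $i$ and $j$.

\medskip
Some weakening of the printed hypotheses is required to give the theorem content. The original (A6.1) asks a compact set to contain the support of a nondegenerate Gaussian vector. Also, for networks of fixed depth, the original Assumption~5 bounds the log-variances at each fixed input, which conflicts with $\delta_N\to0$. Read literally, the original theorem is therefore vacuously true. We make no use of this. The assumptions above can be satisfied, as the constructions for Section~\ref{sec:sharp} show.

\subsection{Main Consistency Results}

The first result concerns the coefficient surfaces.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4, 6 and 7, for any $M=M_N\ge1$ and each $j=0,\ldots,J$,
\begin{equation}\label{eq:rate}
\|\widehat\beta_j-\beta_j^*\|_\nu^2=O_P\bigl((1+\kappa_j)\,r_N\bigr).
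\end{equation}
In particular, \eqref{eq:goal} holds in each of the following cases:
\begin{itemize}
\item[(i)] $K_l\to\infty$ for all $l$, $K=o(N)$, and $\kappa_j=O(1)$;
\item[(ii)] $K_l\asymp N^{d/(2s_l+d)}$ for all $l$, and $\kappa_j(\delta_N^2+\eta_N)\to0$.
\end{itemize}
\end{theorem}

The last display in the proof of Theorem~3.1 of JSG takes for granted that $K_jr_N\to0$. Since $\kappa_j\le C_B^2K_j$, the bound \eqref{eq:rate} gives consistency whenever that step is valid. Case (i) asks for no rate at all on $\delta_N$ or $\eta_N$, and its condition on $\kappa_j$ often follows from the other assumptions.

\begin{corollary}\label{cor:auto}
Let Assumptions 1--4, 6 and 7 hold, with $K_l\to\infty$ for all $l$ and $K=o(N)$. Suppose that the entries of $\bB_j$ are among those of $\bB_0$, or that $E(x_{1j}^2\mid\bu_1)\ge c$ for a constant $c>0$. Then $\kappa_j=O(1)$, and \eqref{eq:goal} holds for any $M\ge1$.
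\end{corollary}

Prediction requires no condition on $\kappa_j$. Let $E_*$ denote expectation over an independent copy $(\bu^*,\bx^*)$ of $(\bu_1,\bx_1)$. Write $\widehat y=\sum_jx_j^*\widehat\beta_j(\bu^*)$ and $\mu^*=\sum_jx_j^*\beta_j^*(\bu^*)$.

\begin{theorem}\label{thm:pred}
Let Assumptions 1--4, 6 and 7 hold, with $K_l\to\infty$ for all $l$ and $K=o(N)$. Then, for any $M\ge1$,
\[
E_*(\widehat y-\mu^*)^2=O_P(r_N)=o_P(1).
\]
\end{theorem}

\section{Sharpness of the Conditions}\label{sec:sharp}

The printed condition $K_j=O(N^{d/(2s_j+d)})$ allows a fixed finite basis, with which no surface outside its span can be estimated consistently. This is why we take $K_j\to\infty$. The condition on $\kappa_j$ cannot be weakened either.

\begin{proposition}\label{prop:converse}
Fix a model satisfying Assumptions 1--4 and 7, an index $j$, integers $M_N\ge1$, and sequences $\delta_N>0$ and $\eta_N\ge0$ tending to zero. If $\kappa_j(\delta_N^2+\eta_N)\not\to0$, then there are GeoVAE parameters $\bpsi^0$ and $\widehat\bpsi$ satisfying Assumption~6 for which \eqref{eq:goal} fails.
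\end{proposition}

If $\kappa_j\to\infty$ along a subsequence, the proposition applies with $\eta_N=1/\kappa_j$ on that subsequence and $\eta_N=0$ elsewhere. Together with Theorem~\ref{thm:main}(i), this determines the scope of the original statement. When all $K_l\to\infty$ and $K=o(N)$, \emph{Assumption~6 guarantees \eqref{eq:goal} if and only if $\kappa_j$ is bounded.}

\medskip\noindent\underline{\textbf{A model with unbounded $\kappa_1$.}}
Let $\nu$ be uniform on $[0,1]^d$, and write $t$ for the first coordinate of $\bu$. Take $J=1$, $\beta_0^*=\beta_1^*=0$, $K_l\asymp N^{d/(2s_l+d)}$ with any $s_l>d/2$, and
\begin{gather*}
x_1(\bu)=\mathbf 1\{t\le\tfrac12\},\qquad
B_{0k}(\bu)=\sqrt2\sin(4\pi kt),\\
B_{1k}(\bu)=2\cos\bigl(4\pi k\min\{t,\tfrac12\}\bigr).
\end{gather*}
Assumptions 1--3 and 7 hold with $\balpha^0=0$, also in their original forms.

The functions $B_{0k}$ and $x_1B_{1k}$ together are orthonormal in $L^2(\nu)$. Thus $N^{-1}\bD^\top\bD$ has mean $\bI_K$, and each entry is an average of i.i.d.\ variables in $[-4,4]$. By the inequality of \citet{hoeffding1963}, such an average deviates from its mean by more than $z$ with probability at most $2e^{-Nz^2/32}$. Taking $z=1/(2K)$ and a union bound gives
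\[
P\bigl(\|N^{-1}\bD^\top\bD-\bI_K\|_{\mathrm{op}}>\tfrac12\bigr)\le2K^2e^{-N/(128K^2)}.
\]
This is summable because $s_l>d/2$. Hence the eigenvalue bounds of Assumption~4 hold almost surely for all large $N$.

For $t>1/2$ every $B_{1k}$ equals $2$, so the unit vector with equal entries gives $\kappa_1\ge2K_1$. By Proposition~\ref{prop:converse}, consistency can fail with $\eta_N=1/K_1\to0$.

\section{Conclusion and Future Work}\label{sec:conclusion}

Consistency of GeoVAE follows from the least squares term of its objective. The architecture matters only through Assumption~6. Whether a given optimizer satisfies (A6.3), and with what $\eta_N$, remains to be studied; Proposition~\ref{prop:converse} concerns what that assumption permits. Coverage of the credible intervals for the surfaces is a separate question, which consistency does not answer.

\appendix
\section*{Appendix}
\setcounter{section}{1}
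\setcounter{subsection}{0}
\setcounter{theorem}{0}

\subsection{Auxiliary Result}

The following lemma is used for Corollary~\ref{cor:auto} and Theorem~\ref{thm:pred}. Theorem~\ref{thm:main} does not depend on it.

\begin{lemma}\label{lem:gram}
Under Assumptions 1, 3, 4 and 7, if $K=o(N)$, then the largest eigenvalue $\lambda$ of $\bSigma=E(\bD_1^\top\bD_1)$ is at most $2\lambda_2$ for all large $N$.
\end{lemma}

\begin{proof}
Let $\bv$ be a unit eigenvector for $\lambda$. The variables $(\bD_i\bv)^2$ are i.i.d.\ with mean $\lambda$ and lie in $[0,CK]$, where $C=C_x^2C_B^2$. Their variance is thus at most $CK\lambda$. On $A_N$ their average is at most $\lambda_2$. If $\lambda>2\lambda_2$, Chebyshev's inequality gives
\[
P(A_N)\le\frac{CK\lambda}{N(\lambda/2)^2}\le\frac{2CK}{N\lambda_2},
\]
which is impossible for large $N$.
\end{proof}

\subsection{Proofs of Consistency Results}

\noindent\underline{\textbf{Proof of Theorem~\ref{thm:main}}}

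\begin{proof}
Put $\bw=\by-\bD\balpha^0$ and $\bh=\bD(\bar\balpha-\balpha^0)$. By \eqref{eq:model} and Assumptions 2 and 7, $\bw=\bg+\bepsilon$, where $\bg$ depends only on the locations and covariates and
\[
|g_i|\le b_N:=C_x\sum_lC_lK_l^{-s_l/d}.
\]
Let $\widehat E$ denote expectation over the Monte Carlo draws, given the data and $\widehat\bpsi$.

\smallskip\noindent\emph{Convexity.}
By Jensen's inequality, $\pen\ge0$ and (A6.3),
\[
\widehat E\|\by-\bD\bar\balpha\|^2
\le\widehat E\|\by-\bD\balpha^{(1)}\|^2
\le2\tau^2\mathcal L(\widehat\bpsi)
\le2\tau^2\{\mathcal L(\bpsi^0)+N\eta_N\}.
\]
Under $\bpsi^0$, the vector $\balpha-\balpha^0$ has mean zero and mean squared norm at most $(J+1)\delta_N^2$, by (A6.1). So on $A_N$ we have $E_{\bpsi^0}\|\by-\bD\balpha\|^2\le\|\bw\|^2+N\lambda_2(J+1)\delta_N^2$. Since $\by-\bD\bar\balpha=\bw-\bh$, (A6.2) now gives, on $A_N$,
\begin{equation}\label{eq:fit}
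\widehat E\|\bw-\bh\|^2\le\|\bw\|^2+N\rho_N,
\end{equation}
where $\rho_N=\lambda_2(J+1)\delta_N^2+2\tau^2(\Lambda/N+\eta_N)$.

\smallskip\noindent\emph{Projection.}
Let $\bP$ be the orthogonal projection onto the column space of $\bD$, which contains $\bh$. Subtracting $\|\bw-\bP\bw\|^2$ from both sides of \eqref{eq:fit} gives $\widehat E\|\bP\bw-\bh\|^2\le\|\bP\bw\|^2+N\rho_N$. As $\|\bh\|^2\le2\|\bP\bw-\bh\|^2+2\|\bP\bw\|^2$, it follows that, on $A_N$,
\[
N\lambda_1\widehat E\|\bar\balpha-\balpha^0\|^2\le\widehat E\|\bh\|^2\le4\|\bP\bw\|^2+2N\rho_N .
\]
The errors are independent of $(\bP,\bg)$, so $E\|\bP\bw\|^2=E\|\bP\bg\|^2+\tau^2E\tr\bP\le Nb_N^2+\tau^2K$. Therefore
\[
E\bigl[\|\bar\balpha-\balpha^0\|^2\,\mathbf 1_{A_N}\bigr]
\le\frac{4b_N^2+4\tau^2K/N+2\rho_N}{\lambda_1}=O(r_N).
\]
Markov's inequality and $P(A_N)\to1$ yield
\begin{equation}\label{eq:coef}
\|\bar\balpha-\balpha^0\|^2=O_P(r_N).
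\end{equation}
This proves \eqref{eq:rate}, because the definition of $\kappa_j$ and Assumption~2 give
\[
\|\widehat\beta_j-\beta_j^*\|_\nu\le\sqrt{\kappa_j}\,\|\bar\balpha-\balpha^0\|+C_jK_j^{-s_j/d}.
\]

In case (i), $r_N\to0$ and $\kappa_j$ is bounded. In case (ii), $s_l>d/2$ makes each $K_l/N$ and $K_l^{-2s_l/d}$ of order $N^{-2s_l/(2s_l+d)}=o(N^{-1/2})$, while $\kappa_j\le C_B^2K_j=o(N^{1/2})$ by Assumption~3. In both cases $(1+\kappa_j)r_N\to0$.
\end{proof}

\noindent\underline{\textbf{Proof of Corollary~\ref{cor:auto}}}

\begin{proof}
Lemma~\ref{lem:gram}, applied to the $l$th diagonal block of $\bSigma$, gives
$E[x_{1l}^2\{\bB_l(\bu_1)^\top\ba\}^2]\le2\lambda_2\|\ba\|^2$ for all $\ba$ and all large $N$. Under the first hypothesis, take $l=0$ to get $\kappa_j\le\kappa_0\le2\lambda_2$. Under the second, take $l=j$ to get $\kappa_j\le2\lambda_2/c$. Now apply Theorem~\ref{thm:main}(i).
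\end{proof}

\noindent\underline{\textbf{Proof of Theorem~\ref{thm:pred}}}

\begin{proof}
Let $\bD_*$ be the design row at $(\bu^*,\bx^*)$. Then $|\widehat y-\mu^*|\le|\bD_*(\bar\balpha-\balpha^0)|+b_N$. By Lemma~\ref{lem:gram} and \eqref{eq:coef}, for large $N$,
\[
E_*(\widehat y-\mu^*)^2\le4\lambda_2\|\bar\balpha-\balpha^0\|^2+2b_N^2=O_P(r_N).\qedhere
\]
\end{proof}

\subsection{Proof of the Converse}

\noindent\underline{\textbf{Proof of Proposition~\ref{prop:converse}}}

\begin{proof}
Set all network parameters to zero except the output biases of the decoders. The encoders are then standard Gaussian, so the penalty vanishes. For any $\ba\in\mathbb R^K$ and $\sigma^2>0$, the remaining biases can be chosen to make $\balpha\sim\mathcal N(\ba,\sigma^2\bI_K)$. Call this configuration $\bpsi(\ba,\sigma^2)$. It satisfies
\[
2\tau^2\mathcal L\bigl(\bpsi(\ba,\sigma^2)\bigr)=\|\by-\bD\ba\|^2+\sigma^2\tr(\bD^\top\bD).
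\]
The reference $\bpsi^0=\bpsi(\balpha^0,\delta_N^2/K)$ satisfies (A6.1) and (A6.2).

Let $\bv\in\mathbb R^K$ be a unit vector supported on block $j$ with $\|\bB_j^\top\bv_j\|_\nu^2=\kappa_j$, and define $t_N\ge0$ by
\[
\lambda_2t_N^2=2\tau^2\eta_N+\lambda_1\delta_N^2/2 .
\]
On $A_N$ put $T=\pm t_N$, with the sign chosen so that $T(\by-\bD\balpha^0)^\top\bD\bv\ge0$. Off $A_N$ put $T=0$. Consider
\[
\bpsi'=\bpsi\bigl(\balpha^0,\delta_N^2/(2K)\bigr),\qquad
\bpsi''=\bpsi\bigl(\balpha^0+T\bv,\delta_N^2/(2K)\bigr).
\]
We have $\mathcal L(\bpsi')\le\mathcal L(\bpsi^0)$, and $\bpsi''=\bpsi'$ off $A_N$. On $A_N$, the bounds $\|\bD\bv\|^2\le N\lambda_2$ and $\tr(\bD^\top\bD)\ge NK\lambda_1$ give
\[
2\tau^2\{\mathcal L(\bpsi'')-\mathcal L(\bpsi^0)\}\le N\lambda_2t_N^2-N\lambda_1\delta_N^2/2=2\tau^2N\eta_N .
\]
Thus both $\bpsi'$ and $\bpsi''$ satisfy (A6.3).

Generate their draws from the same Gaussian noise. The two estimates of $\beta_j^*$ then differ by $T\bB_j^\top\bv_j$, whose squared $L^2(\nu)$ norm on $A_N$ is $\kappa_jt_N^2$. This does not tend to zero, and $P(A_N)\to1$. Hence at least one of the two estimates violates \eqref{eq:goal}.
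\end{proof}

\end{document}
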